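# A Short Proof of the Distortion Bound for Sparse Representations Using Redundant Frames

Claude

*Autonomous unpublished manuscript*

*Abstract*— Akçakaya and Tarokh bounded from below the average distortion of sparse approximation by an arbitrary frame of $\mathbb{C}^N$, in terms of the sparsity and the size of the frame. We give a short proof of their theorem for every dimension, frame size and sparsity. The proof applies Jensen's inequality to a convex function whose pole cancels the zero of a beta density. This removes the need to estimate and integrate areas of spherical caps. It also shows that the negative term in their main bound can be deleted.

*Index Terms*— Frames, sparse approximation, average distortion, Jensen's inequality, beta distribution

## I. INTRODUCTION

Let $\mathcal{F}$ be a *frame* for $\mathbb{C}^N$, that is, a spanning set of $M\ge N$ non-zero vectors, and let $\mathbf{F}$ be the matrix having these vectors as rows. When $L<N$, almost no signal is a combination of $L$ frame vectors, so a sparse representation incurs an error. Its normalized mean is the *average distortion*

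$$D(\mathcal{F})=\frac1N\,\mathbb{E}\min_{\|\mathbf{c}\|_0\le L}\|\mathbf{r}-\mathbf{c}\mathbf{F}\|^2 ,$$

where $\mathbf{r}$ is uniform on the sphere of radius $\sqrt N$ in $\mathbb{C}^N$, and $\|\mathbf{c}\|_0$ counts the non-zero entries of $\mathbf{c}\in\mathbb{C}^M$.

The main theorem of Akçakaya and Tarokh [1, Theorem 3.5] is an explicit lower bound on $D(\mathcal{F})$ that depends only on $N$, $M$ and $L$. (A related journal paper is [2]; our comparisons are with [1].) Their proof starts from a union bound over generalized spherical caps. It estimates the area of a cap, locates the radius at which the estimate becomes useless, and checks that this radius lies in $[0,1]$. It then integrates up to that radius, using a change of variables and a bound on its Jacobian.

Related bounds are known for real signals. Fletcher, Rangan, Goyal and Ramchandran [3] had earlier treated Gaussian signals by rate-distortion theory. Jeong and Kim [4] prove an asymptotic version of that result from the Shannon lower bound and a sphere covering lemma. Mulayoff and Michaeli [5] combine a union bound with a beta tail estimate to bound the redundancy needed for a prescribed accuracy.

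We work with the mean directly, without estimating a distribution function. The tool is the standard device for bounding an expected maximum: apply Jensen's inequality, and then replace the maximum by a sum. It is usually credited to Pisier [6]; see also [7, Section 2.5]. Its piecewise linear case is the bound of Lai and Robbins [8]. The beta law (1) and the elementary inequalities (3) and (4) below already appear in [1], and we prove them again. Our contribution is the choice of the convex function $(a+1/t)^{N-L-1}$, for a suitable constant $a$. With this choice, the device yields a strengthening of the theorem in one line.

Section II sets up the convexity inequality. Section III deduces the theorem and its asymptotic form, and Section IV compares the two proofs.

## II. THE AVERAGE DISTORTION OF A FRAME

Throughout this section $1\le L\le N-1$. We write $\mathbf{x}=\mathbf{r}/\sqrt N$ and

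$$T=\binom ML,\qquad m=N-L-1,\qquad C=(N-1)\binom{N-2}{L-1}.$$

### A. Distance to One Subspace

For a fixed $L$-dimensional subspace, the squared distance from $\mathbf{x}$ to the subspace has the classical beta density

$$f(t)=C\,t^{m}(1-t)^{L-1},\qquad 0<t<1. \tag{1}$$

To see this, write $\mathbf{x}$ as a normalized standard complex Gaussian vector. By unitary invariance, we may take the subspace to be a coordinate subspace. The squared distance is then $U/(U+V)$, where $U$ and $V$ are independent sums of $m+1$ and $L$ independent unit exponentials. Their joint density is $u^mv^{L-1}e^{-u-v}/(m!\,(L-1)!)$. Substituting $(u,v)=(st,s(1-t))$, with Jacobian $s$, and integrating out $s$ gives (1).

### B. Distance to the Nearest Subspace

*Lemma 2.1:* We have $D(\mathcal{F})>0$, and every convex function $\psi:(0,\infty)\to[0,\infty)$ satisfies

$$\psi\big(D(\mathcal{F})\big)\le T\int_0^1\psi(t)f(t)\,dt. \tag{2}$$

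*Proof:* At most $T$ subspaces are spanned by $L$ linearly independent frame vectors. Let $X_k$ be the squared distance from $\mathbf{x}$ to the $k$-th of them. Since $\mathcal{F}$ spans $\mathbb{C}^N$, their union is exactly the set of combinations of at most $L$ frame vectors. Hence $D(\mathcal{F})=\mathbb{E}\min_kX_k$. Each $X_k$ has density $f$, so the minimum is almost surely positive. By Jensen's inequality, and because $\psi\ge0$,

$$\psi\big(\mathbb{E}\min_kX_k\big)\le\mathbb{E}\,\psi\big(\min_kX_k\big)\le\sum_k\mathbb{E}\,\psi(X_k)\le T\int_0^1\psi(t)f(t)\,dt. \qquad\square$$

## III. THE LOWER BOUND ON DISTORTION

### A. The Bound in Finite Dimension

Let $H$ be the binary entropy function in bits. We use two elementary inequalities. First,

$$\binom nk\le 2^{nH(k/n)}, \tag{3}$$

because $\binom nk2^{-nH(k/n)}$ is a term in the binomial expansion of $\big(\frac kn+\frac{n-k}n\big)^n=1$. Second, for $1\le L\le N-2$ put $a=(L-1)/m\ge0$. Then $1+y\le e^y$ gives

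$$(1+at)^m(1-t)^{L-1}\le e^{amt-(L-1)t}=1,\qquad 0<t<1. \tag{4}$$

The following statement is [1, Theorem 3.5], with its second case strengthened.

*Theorem 3.1:* Every frame $\mathcal{F}$ of $M$ vectors in $\mathbb{C}^N$ satisfies the following.

- If $L=0$, then $D(\mathcal{F})=1$.

- If $1\le L\le N-2$, define
$$\kappa_c=\Big(T(N-1)\,2^{(N-2)H\left(\frac{L-1}{N-2}\right)}\Big)^{-\frac1{N-L-1}},\qquad \rho_0=\frac{\kappa_c}{1-\frac{L-1}{N-L-1}\kappa_c}.$$
Then the denominator of $\rho_0$ is positive, and
$$D(\mathcal{F})\ \ge\ \rho_0\ >\ \rho_0-\frac{\rho_0^2}{\kappa_c}\,\frac1{N-L}. \tag{5}$$
The rightmost expression is the bound of [1].

- If $L=N-1\ge1$, define $\rho_0=1-(1-1/T)^{1/(N-1)}$. Then
$$D(\mathcal{F})\ge\rho_0-T\Big(\rho_0-\frac1N+\frac1N(1-\rho_0)^N\Big). \tag{6}$$

- If $L=N$, then $D(\mathcal{F})=0$.

*Proof:* For $L=0$ the only approximation is the zero vector. For $L=N$ every signal is represented exactly.

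For $1\le L\le N-2$, take $\psi(t)=(a+1/t)^m$. This is a polynomial in $1/t$ with non-negative coefficients, so it is convex on $(0,\infty)$. By (2), (4) and (3), in that order,

$$\Big(a+\frac1{D(\mathcal{F})}\Big)^{m}\le TC\int_0^1(1+at)^m(1-t)^{L-1}\,dt\le TC\le\kappa_c^{-m}. \tag{7}$$

Taking $m$-th roots gives

$$0<\frac1{D(\mathcal{F})}\le\frac1{\kappa_c}-a=\frac{1-a\kappa_c}{\kappa_c}. \tag{8}$$

Thus $1-a\kappa_c>0$ and $D(\mathcal{F})\ge\rho_0$, which proves (5).

For $L=N-1$, take $\psi(t)=\max(\rho_0-t,0)$. Then (2) gives

$$\rho_0-D(\mathcal{F})\le T\int_0^{\rho_0}(\rho_0-t)(N-1)(1-t)^{N-2}\,dt=T\Big(\rho_0-\frac{1-(1-\rho_0)^N}{N}\Big),$$

which is (6). $\square$

### B. The Asymptotic Bound

We also recover [1, Corollary 3.6].

*Corollary 3.2:* Let $N\to\infty$ with $M/N\to r\in[1,\infty)$ and $L/N\to\epsilon\in(0,1)$. Then every sequence of frames satisfies

$$\liminf_{N\to\infty}D(\mathcal{F})\ge\frac{\kappa_0(1-\epsilon)}{1-\epsilon\kappa_0},\qquad\text{where}\quad\kappa_0=2^{-\frac r{1-\epsilon}H\left(\frac\epsilon r\right)}\,\epsilon^{\frac\epsilon{1-\epsilon}}.$$

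*Proof:* We have $m/N\to1-\epsilon$ and $a\to\epsilon/(1-\epsilon)$. Since $T\le2^{MH(L/M)}$ by (3),

$$\liminf_{N\to\infty}\kappa_c\ge2^{-\frac{rH(\epsilon/r)+H(\epsilon)}{1-\epsilon}}=\kappa_0(1-\epsilon).$$

Hence (8) gives $\limsup 1/D(\mathcal{F})\le(1-\epsilon\kappa_0)/(\kappa_0(1-\epsilon))$. $\square$

## IV. CONCLUSION

Both non-trivial cases of the Akçakaya–Tarokh theorem are instances of the convexity inequality (2). For $L=N-1$, our calculation is theirs in a different form. The simplification is in the main range $1\le L\le N-2$, where the single line (7) replaces the following parts of [1]:

- the estimate of the area of a cap (their Lemma 3.2 and Equation (25));
- the location of the critical radius and the proof that it lies in $[0,1]$ (their Lemma 3.4);
- the tail integral, the change of variables and the Jacobian estimate (their Equations (29)–(34)).

The only integral left in (7) is that of a function bounded by $1$ over the unit interval. The fact that $0<\rho_0\le1$ now follows from the bound and needs no separate proof.

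The resulting bound is also strictly better. Since $\rho_0\ge\kappa_c$, the bound of [1] in the main range is at most $\big(1-\frac1{N-L}\big)\rho_0$, whereas (5) gives $\rho_0$.
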